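# How Much Can Mixing Domains Reduce the Generalization Error of the Gibbs Algorithm?

Claude

*Autonomous unpublished manuscript*

## Abstract

The expected generalization error of the Gibbs algorithm is proportional to a symmetrized KL information. It has been stated as a consequence that this error is concave in the data distribution, so that mixing domains can only increase it. The statement is false, and we determine by how much. For losses in $[0,1]$ and inverse temperature $\alpha$, we give an exact formula for the largest factor by which mixing can reduce the error. Our main result concerns domains that each produce $n$ i.i.d. samples. There the factor tends to one if and only if $\alpha=o(\sqrt n)$. For $\sqrt n\ll\alpha\ll n^2$ it grows like $(\alpha^2/n)^{1/3}$, with a leading coefficient between $0.839$ and $0.865$.

## 1. Introduction

Aminian et al. (2021) expressed the expected generalization error of the Gibbs algorithm as the symmetrized KL information between sample and hypothesis, divided by the inverse temperature. Their identity allows dependent samples, so it applies to mixtures of data sources. Their Corollary 1 states that the error is concave in the law of the sample, and they use it to explain why mixing domains harms generalization.

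The corollary rests on a concavity property that symmetrized KL information does not have (Chen et al., 2024). This leaves the learning question open: *by how much can mixing domains reduce overfitting?* We answer this question at every sample size and temperature.

### 1.1 Problem Formulation

Let $S=(Z_1,\dots,Z_n)\sim P_S$. The loss $\ell(w,z)$ takes values in $[0,1]$, except in Section 2.2. Put $L_E(w,s)=\frac1n\sum_i\ell(w,z_i)$ and $L_P(w)=\mathbb E L_E(w,S)$. For a probability measure $\pi$ and $\alpha>0$, the Gibbs algorithm draws $W$ from the law $G_s$ with density

$$g_s(w)=\frac{dG_s}{d\pi}(w)=\frac{e^{-\alpha L_E(w,s)}}{\int e^{-\alpha L_E(w',s)}\pi(dw')}\in[e^{-\alpha},e^{\alpha}].$$

Its expected generalization error is $\overline{\rm gen}(P_S)=\mathbb E[L_P(W)-L_E(W,S)]$. We write

$$\eta=\alpha/n,\qquad T=\alpha^2/n,\qquad j(x,y)=(x-y)\log(x/y),$$

and $D_{\rm SKL}(P\|Q)={\rm KL}(P\|Q)+{\rm KL}(Q\|P)$. The symbols $\lesssim$ and $\asymp$ hide universal constants.

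With $S'$ an independent copy of $S$, the identity of Aminian et al. (2021) has the equivalent forms

$$\alpha\,\overline{\rm gen}(P_S)=\mathbb E D_{\rm SKL}(G_S\|P_W)=\int{\rm Cov}(g_S,\log g_S)\,d\pi=\tfrac12\mathbb E D_{\rm SKL}(G_S\|G_{S'}).\tag{1}$$

Let $D$ be a domain variable, so that $P_S=\mathbb E_D P_{S|D}$. We seek the least $c$ such that

$$\mathbb E_D\,\overline{\rm gen}(P_{S|D})\le c\,\overline{\rm gen}(P_S)\tag{2}$$

for all hypothesis classes, priors and losses, and all mixtures of a given type. Concavity would mean $c=1$.

### 1.2 Contributions

Our main result (Theorem 2) is that, when each $P_{S|D=d}$ is i.i.d., the best constant satisfies

$$\kappa_n(\alpha)\asymp 1+\Big(\frac{\alpha^2}{n}\Big)^{1/3}+\frac{\alpha}{n+\log(2+\alpha)}.$$

We also find the best constant exactly for arbitrary domains (Theorem 1) and for domains drawn separately for each sample (Corollary 1). For mean estimation, we show that concavity holds precisely for Gaussian priors (Proposition 1).

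### 1.3 Motivations for the Mixing Inequality

**Unknown source:** If a source is drawn at random and supplies the whole training set, then $P_S$ is a mixture of i.i.d. laws.

**Fixed and random design:** If $D$ lists the covariates, then $\overline{\rm gen}(P_{S|D})$ measures overfitting against fresh labels at the same covariates. Inequality (2) then compares fixed-design with random-design generalization.

**Choice of reference distribution:** Mutual information can be bounded above by replacing $P_W$ with any convenient $Q$. Our proofs determine the price of this substitution in (1).

### 1.4 Other Related Works

**Concavity:** The concavity statement also appears in Aminian et al. (2023, Corollary 1). The closest work to ours is Chen et al. (2024). They disprove the concavity of lautum information claimed by Palomar and Verdú (2008), give the last form in (1), and treat its maximization as a non-concave quadratic program. They do not bound the failure of concavity, and we know of no earlier sharp form of (2). Minimizers of an average symmetrized KL divergence are known as Jeffreys centroids (Nielsen, 2013).

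**Random design:** Rosset and Tibshirani (2020) show that for least squares, random-design prediction error is at least the averaged fixed-design error.

**Techniques:** We use the replace-one identity of Aminian et al. (2023, Theorem 4) and the usual PAC-Bayesian change of measure. We also bound a sensitivity by a correlation with linear forms, and that correlation by an entropy. This step is in the spirit of Kane's (2014) work on intersections of halfspaces.

## 2. Mixing Arbitrary Domains

**Theorem 1.** *For every $n$, the best constant in (2) over all mixtures is*

$$\kappa(\alpha)=\sup_{0<x<a<y\le e^{2\alpha}x}\ \frac{j(x,y)}{\big(\sqrt{j(x,a)}+\sqrt{j(a,y)}\big)^2}.\tag{3}$$

*It satisfies $1<\kappa(\alpha)\le\frac\alpha2\coth\frac\alpha2$. Moreover, $\kappa(\alpha)=1+\alpha^2/16+O(\alpha^3)$ as $\alpha\to0$, and $\kappa(\alpha)\sim2\alpha/\log\alpha$ as $\alpha\to\infty$.*

***Sketch of Proof:*** By (1), it suffices to compare ${\rm Cov}(X,\log X)$ with $\mathbb E j(X,a)$ for $X=g_S(w)$. The worst $X$ takes two values, and optimizing their probabilities gives (3). The full proof is in Appendix A. ∎

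All our lower bounds use the following *two-hypothesis model*:

$$z\in[-1,1],\qquad \ell(0,z)=\frac{1+z}2,\qquad \ell(1,z)=\frac{1-z}2,\qquad \frac{\pi(1)}{\pi(0)}=e^{-b}.$$

For a concrete counterexample to concavity, take $n=1$ and $\alpha=b=5$. Let $Z$ be uniform on $\{\pm1\}$ in one domain and equal to $1/2$ in the other, with equal weights. The average error over the two domains is about $0.125$, while the error of the mixture is about $0.103$.

### 2.1 General Properties

When each sample has its own domain, only $\alpha/n$ matters.

**Corollary 1** (proved in Appendix A). *If the pairs $(D_i,Z_i)$ are independent and $D=(D_1,\dots,D_n)$, the best constant in (2) is $\kappa(\alpha/n)$. It remains best for i.i.d. pairs.*

Thus the averaged fixed-design error can exceed the random-design error. For $\alpha\le n$, however, the excess is below $9\%$, since $\frac12\coth\frac12<1.09$.

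### 2.2 Example: Mean Estimation

Aminian et al. (2021) illustrate their identity with $\ell(w,z)=\|w-z\|^2$ on $\mathbb R^d$ and a Gaussian prior. Concavity does hold in that example, but for no other type of prior.

**Proposition 1** (proved in Appendix B). *Fix $n$ and $\alpha$, and consider boundedly supported data. If $\pi$ is Gaussian, possibly degenerate, then (2) holds with $c=1$. For every other $\pi$, it fails with $c=1$ for some pair of equally likely i.i.d. domains.*

## 3. Tighter Bounds for I.I.D. Domains

Let $\kappa_n(\alpha)$ be the best constant in (2) when each $P_{S|D=d}$ is i.i.d.

**Theorem 2** (proved in Appendix C). *Recall that $T=\alpha^2/n$.*

*(i) We have $\kappa_n(\alpha)\ge1+\min(T,1)/72$. If $T<8$, then $\kappa_n(\alpha)\le(1-T/8)^{-1}$.*

*(ii) For all $n$ and $\alpha$,*
$$\kappa_n(\alpha)\asymp1+T^{1/3}+\frac{\alpha}{n+\log(2+\alpha)}.$$

*(iii) If $T\to\infty$ and $\alpha/n^2\to0$, then*
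$$\frac{16^{1/3}}3-o(1)\le\frac{\kappa_n(\alpha)}{T^{1/3}}\le k_*+o(1),\qquad k_*=\frac{{\rm Ai}(0)}{2^{2/3}|{\rm Ai}'(0)|},$$
*where ${\rm Ai}$ is the Airy function. The two constants are $0.8399\ldots$ and $0.8641\ldots$*

*The upper bounds need only independence within each domain.*

Concavity is therefore asymptotically valid exactly when $\alpha=o(\sqrt n)$. At the Bayesian scaling $\alpha=n$, mixing can divide the error by a factor of order $n^{1/3}$, and by no more.

**Remark 1** (The exponent). In the extremal example, hypothesis 1 wins only when the empirical risks overcome the prior penalty $b$. Given this rare event, the overfitting, scaled by $\alpha$, is about $b$. The cost relative to a well-chosen second domain is about $b^2/(2T)+T/b$: the first term is the surprise of the event, and the second is its overshoot. The ratio is largest at $b\asymp T^{2/3}$. The main work is to show that no hypothesis class does substantially better.

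**Remark 2** (Number of domains). With $J$ equally likely domains, the last form in (1) gives $c\le J$. Taking $\varepsilon=1/J$ in Lemma 1 shows that the best constants are then of order $\min(J,\kappa(\alpha))$ and $\min(J,\kappa_n(\alpha))$, respectively.

## 4. Conclusion

The generalization error of the Gibbs algorithm is concave up to a factor that depends on how domains are mixed. This factor departs from one at $\alpha\asymp1$ for arbitrary domains, at $\alpha\asymp\sqrt n$ for i.i.d. domains, and at $\alpha\asymp n$ for per-sample domains. We have not closed the gap of about $3\%$ in Theorem 2(iii).

## Appendix A. Proof of Theorem 1 and Corollary 1

For a law $P$ of the sample and a probability measure $Q$ with $\log(dQ/d\pi)$ bounded, put

$$N=\alpha\,\overline{\rm gen}(P),\qquad \Delta=\mathbb E_P D_{\rm SKL}(G_S\|Q).$$

**Lemma 1.** *(a) If $N\le c\Delta$ for every domain $P$ and every such $Q$, then (2) holds.*

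*(b) Mix $P$, with weight $\varepsilon$, and a point mass at $s_0$. With $Q=G_{s_0}$ and $N>0$,*
$$\frac{\mathbb E_D\overline{\rm gen}(P_{S|D})}{\overline{\rm gen}(P_S)}=\frac{N}{(1-\varepsilon)\Delta+\varepsilon N}.$$

*Proof.* For (a), let $Q$ be the law of $W$ under the mixture, average over $D$, and use (1). For (b), the last form in (1) gives $\alpha\,\overline{\rm gen}(P_S)=\varepsilon^2N+\varepsilon(1-\varepsilon)\Delta$. ∎

Letting $\varepsilon\to0$ in (b) shows that the best constant is at least $N/\Delta$. We always take $s_0$ with equal entries, so its point mass is an i.i.d. law.

We will use the identity

$$\mathbb E j(X,a)={\rm Cov}(X,\log X)+(\mathbb EX-a)(\mathbb E\log X-\log a).\tag{4}$$

### A.1 Estimates of the constant

Let $f$ be the ratio in (3). Put $r_1=\log(a/x)$, $r_2=\log(y/a)$ and $r=r_1+r_2$. We have $j(x,y)=4(\sqrt y-\sqrt x)^2q(r)$, where $q(r)=\frac r4\coth\frac r4$ increases strictly from $1$. Hence

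$$f=\frac{q(r)}{\big(\theta\sqrt{q(r_1)}+(1-\theta)\sqrt{q(r_2)}\big)^2},\qquad \theta=\frac{\sqrt a-\sqrt x}{\sqrt y-\sqrt x},$$

so $1<f\le q(r)\le q(2\alpha)$.

As $r\to0$, we have $q(r)=1+r^2/48+O(r^4)$ and $\theta=r_1/r+O(r)$. Thus $f=1+r_1r_2/16+O(r^3)$, which gives the expansion at $\alpha=0$.

For large $\alpha$, note that

$$f\le\frac{re^{r_2}}{\max\{r_1(1-e^{-r_1}),\,r_2(e^{r_2}-1)\}}.$$

Set $\rho=\log\alpha-2\log\log\alpha$. There are three cases.

- If $r_2\ge\rho$, then $f\le(2+o(1))\alpha/\log\alpha$.
- If $r_2<\rho\le r_1$, then $f=O(e^\rho)=O(\alpha/\log^2\alpha)$.
- Otherwise, $f\le q(2\rho)=O(\log\alpha)$.

The choice $r_2=\log\alpha$, $r=2\alpha$ gives $f\sim2\alpha/\log\alpha$.

### A.2 Upper bound

**Lemma 2.** *If $X\in[x_0,e^{2\alpha}x_0]$ and $x_0,a>0$, then ${\rm Cov}(X,\log X)\le\kappa(\alpha)\,\mathbb Ej(X,a)$.*

*Proof.* By homogeneity take $x_0=1$, and assume $X$ is not constant. The function $m(x)=(x-1)/\log x=\int_0^1x^u\,du$ is increasing and concave. Let $\nu$ be the law of $X$ reweighted in proportion to $\log X$. Define $y\in(1,e^{2\alpha}]$ by

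$$m(y)=\mathbb E_\nu m(X)=\frac{\mathbb EX-1}{\mathbb E\log X}.$$

Jensen's inequality for $\log$ gives $y>\mathbb EX$, and for $m$ it gives $y\le\mathbb E_\nu X$.

Let $Y=y$ with probability $p=(\mathbb EX-1)/(y-1)$, and $Y=1$ otherwise. Then

$$\mathbb EY=\mathbb EX,\qquad \mathbb E\log Y=\mathbb E\log X,\qquad \mathbb E[Y\log Y]=y\,\mathbb E\log X\le\mathbb E[X\log X].$$

By (4), replacing $Y$ with $X$ increases the covariance and $\mathbb Ej(\cdot,a)$ by the same nonnegative amount. Since $\kappa\ge1$, it suffices to treat $Y$. Its covariance is

$$p(1-p)j(1,y)\le\kappa\, p(1-p)\big(\sqrt{j(1,a)}+\sqrt{j(a,y)}\big)^2\le\kappa\big((1-p)j(1,a)+p\,j(a,y)\big).$$

The first step is (3) when $1<a<y$, and otherwise follows from $j(1,y)\le\max\{j(1,a),j(a,y)\}$. The second is Cauchy–Schwarz. ∎

Apply Lemma 2 with $X=g_S(w)$ and $a=(dQ/d\pi)(w)$, and integrate over $\pi$. This gives $N\le\kappa(\alpha)\Delta$, and Lemma 1(a) gives (2).

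### A.3 Sharpness

In the two-hypothesis model, put $\sigma(t)=1/(1+e^{-t})$, $\xi(s)=\eta\sum_i z_i-b$ and $X(s)=e^{\eta\sum_iz_i}$. Then

$$G_s(1)=\sigma(\xi(s)),\qquad D_{\rm SKL}(G_s\|G_{s'})=\big(\sigma(\xi(s))-\sigma(\xi(s'))\big)\big(\xi(s)-\xi(s')\big).\tag{5}$$

As $b\to\infty$, with $Q=G_{s_0}$,

$$e^bN\to{\rm Cov}(X,\log X),\qquad e^b\Delta\to\mathbb Ej(X,X(s_0)).\tag{6}$$

Rescale any triple in (3) to lie in $[e^{-\alpha},e^\alpha]$. Using samples with equal entries, arrange that $X(s_0)=a$, and that $X=y$ with probability $p$ and $X=x$ otherwise. Then

$$\frac N\Delta\to\frac{j(x,y)}{j(x,a)/p+j(a,y)/(1-p)}.$$

The maximum over $p$ is the ratio in (3). This proves Theorem 1. ∎

### A.4 Proof of Corollary 1

Write $\ell_i=\ell(w,Z_i)$, and let $S^{-i}$ be the sample without $Z_i$. For any law of $S$,

$$\overline{\rm gen}=-\frac1n\sum_i\int{\rm Cov}(g_S,\ell_i)\,d\pi.$$

Independence of the pairs gives

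$${\rm Cov}(g_S,\ell_i)=\mathbb E\,{\rm Cov}(g_S,\ell_i\mid S^{-i}),\qquad \mathbb E\,{\rm Cov}(g_S,\ell_i\mid D)=\mathbb E\,{\rm Cov}(g_S,\ell_i\mid S^{-i},D_i).$$

Given $S^{-i}$, the map $z_i\mapsto G_s$ is a one-sample Gibbs algorithm with inverse temperature $\eta$. Apply Theorem 1 to it, then average over $S^{-i}$ and $i$.

For sharpness, take i.i.d. pairs in the two-hypothesis model, and put $X_1=e^{\eta Z_1}$. As $b\to\infty$, the common factor $n(\mathbb EX_1)^{n-1}$ cancels, and the ratio of the two errors tends to

$$\frac{\mathbb E\,{\rm Cov}(X_1,\log X_1\mid D_1)}{{\rm Cov}(X_1,\log X_1)}.$$

By A.3 with one sample, its supremum is $\kappa(\eta)$. ∎

## Appendix B. Example Details: Mean Estimation

Let $\bar Z$ be the sample mean. The mean of $G_s$ is $m(\bar z)=\nabla\Psi(2\alpha\bar z)$, where $\Psi$ is the log-Laplace transform of $e^{-\alpha\|w\|^2}\pi(dw)$. Expanding the square gives $\overline{\rm gen}=2\,{\rm tr\,Cov}(m(\bar Z),\bar Z)$. Therefore

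$$\overline{\rm gen}(P_S)-\mathbb E_D\overline{\rm gen}(P_{S|D})=2\,{\rm tr\,Cov}\big(\mathbb E[m(\bar Z)|D],\ \mathbb E[\bar Z|D]\big).$$

For Gaussian $\pi$, the map $m$ is affine with positive semidefinite linear part, so this difference is nonnegative.

Conversely, suppose it is nonnegative for all pairs of equally likely i.i.d. domains. Taking marginals $P_Z$ and $\delta_y$ gives

$$\big(\mathbb Em(\bar Z)-m(y)\big)^\top(\mathbb EZ-y)\ge0\quad\text{for all }y.$$

Letting $y\to\mathbb EZ$ from every direction yields $\mathbb Em(\bar Z)=m(\mathbb EZ)$.

Fix a segment $[z,z']$, and subtract from a coordinate of $m$ its linear interpolant on that segment. Suppose the difference has a positive maximum modulus, attained at $z_*$. Choose $P_Z$ on $\{z,z'\}$ with mean $z_*$. With positive probability $\bar Z$ is an endpoint, where the difference vanishes. This contradicts the identity just obtained.

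Thus $m$ is affine and $\Psi$ is quadratic, as in the characterization of conjugate priors by Diaconis and Ylvisaker (1979). So $e^{-\alpha\|w\|^2}\pi$ is a multiple of a Gaussian measure. The probability measure $\pi$ then has a log-quadratic density on an affine subspace, and is Gaussian. ∎

## Appendix C. Proof of Theorem 2

### C.1 Two lemmas

Fix a product law $P$ and a reference $Q$ as in Appendix A. By Lemma 1(a), the upper bounds reduce to comparing $N$ with $\Delta$.

We write $\mathbb E$ for expectation over the data, $\mathbb E_Q$ for integration over $w\sim Q$, and $\langle\cdot\rangle$ for integration over $w\sim G_S$. Define

$$U(w,s)=\log\frac{dG_s}{dQ}(w),\qquad K(s)={\rm KL}(G_s\|Q),\qquad \Phi(s)={\rm KL}(Q\|G_s)=-\mathbb E_QU.$$

Thus $\Delta=\mathbb EK+\mathbb E\Phi$.

Let $h_i(w,z)$ be $-\eta\big(\ell(w,z)-\mathbb E_Q\ell(\cdot,z)\big)$, centered to have mean zero under the law of $Z_i$. Put $H=\sum_ih_i(w,Z_i)$ and $v(w)=\mathbb EH^2$. Each $h_i(w,\cdot)$ ranges in an interval of length $2\eta$. Directly from the definitions,

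$$|h_i|\le2\eta,\qquad v\le T,\qquad \mathbb E_QH=0,\qquad N=\mathbb E\langle H\rangle,\qquad H=U+\Phi-\mathbb E(U+\Phi).$$

Let $\omega(x)=x^2/(1+|x|)$. This function is even and convex. It satisfies $\omega(x+y)\le2\omega(x)+2\omega(y)$ and $\omega(x)\le x(e^x-1)$.

The first lemma is a pointwise change of measure whose remainder is proportional to $\Delta$. This matters because $\Delta$ may be arbitrarily small.

**Lemma 3.** *Let $0<\lambda\le\lambda_0:=1/(1+2\eta)$.*

*(a) $\mathbb E_Q\,\omega(\lambda\sqrt v)\le32\lambda\Delta$.*

*(b) Let $F=\sum_if_i(w,Z_i)$, where $\mathbb Ef_i=0$, $|f_i|\le2\lambda\eta$ and $\mathbb EF^2\le\lambda^2v$. Then there is $r(S)\ge0$ with $\mathbb Er\le96\lambda\Delta$ and*
$$\langle F\rangle\le\mathbb E_QF+K+r+(\tfrac12+\lambda\eta)\lambda^2\langle v\rangle.$$

*Proof.* (a) We have $\mathbb E_Q\omega(U)\le K+\Phi$ and $\omega(\Phi)\le\Phi$. By Jensen's inequality,

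$$\mathbb E_Q\mathbb E\,\omega(H)\le4\,\mathbb E_Q\mathbb E\,\omega(U+\Phi)\le16\Delta.$$

Fix $w$, and put $Y=\lambda H$ and $x=\lambda\sqrt v$. The summands of $Y$ are independent, centered and bounded by one. So $\mathbb EY^4\le3x^4+x^2$, and hence $\mathbb E|Y|^3\le x^2(1+2x)$. By Cauchy–Schwarz,

$$x^4\le\mathbb E\omega(Y)\cdot\mathbb E[Y^2(1+|Y|)]\le2x^2(1+x)\,\mathbb E\omega(Y).$$

Thus $\omega(x)\le2\mathbb E\omega(\lambda H)\le2\lambda\mathbb E\omega(H)$. Integrate over $Q$.

(b) Put $\beta=\frac12+\lambda\eta\le1$ and $R=e^{F-\beta x^2}$. Since $e^t\le1+t+\beta t^2$ for $|t|\le2\lambda\eta$, we have $\mathbb ER\le1$ for each $w$. Set $r=\mathbb E_Q(R-1-F)_+$. The Donsker–Varadhan inequality gives

$$\langle F-\beta\lambda^2v\rangle\le K+\log\mathbb E_QR\le K+\mathbb E_QF+r.$$

Now $(R-1-F)_+$ is at most $R-1-F+\beta x^2$, and also at most $R+|F|$. Its mean is therefore at most $\min(x^2,1+x)\le3\omega(x)$. Apply (a). ∎

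Let $S^i$ be $S$ with $Z_i$ resampled independently. For a function $f$ of the sample, write $\delta_if=f(S^i)-f(S)$. Then

$$\delta_iH=\delta_iU+\delta_i\Phi,\qquad |\delta_iU|\le2\eta,\qquad|\delta_i\Phi|\le2\eta.$$

**Lemma 4.** *(a) $\sum_i\mathbb E\langle(\delta_iU)^2\rangle\le2(1+\eta)N$.*

*(b) For every bounded $\psi(S)\ge0$, we have $\sum_i\mathbb E[\delta_i\psi\,\delta_i\Phi]\le2\mathbb E[\psi\langle H\rangle]$.*

*Proof.* (a) With $t=|\log(x/y)|$, we have $(x+y)t^2=t\coth(t/2)\,j(x,y)\le(2+t)j(x,y)$. Since $(S,S^i)$ is exchangeable,

$$\mathbb E\langle(\delta_iU)^2\rangle\le(1+\eta)\,\mathbb E\,\mathbb E_Q[\delta_i(e^U)\,\delta_iU].$$

As $\mathbb E_Q\delta_i(e^U)=0$, we may replace $\delta_iU$ on the right by $\delta_iH$. By exchangeability again, that expectation equals $-2\mathbb E\langle\delta_iH\rangle=2\mathbb E\langle h_i\rangle$. Sum over $i$.

(b) Since $\langle\delta_iU\rangle=-{\rm KL}(G_S\|G_{S^i})\le0$, we have $-\delta_i\Phi\le-\langle\delta_iH\rangle$. Therefore

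$$\mathbb E[\delta_i\psi\,\delta_i\Phi]=-2\mathbb E[\psi\,\delta_i\Phi]\le2\mathbb E[\psi\langle h_i\rangle].$$

Sum over $i$. ∎

### C.2 Upper bounds in (i) and (ii)

**Part (i).** Fix $w$, and put $X=g_S(w)$ and $\gamma=\log\mathbb EX-\mathbb E\log X$. Changing one sample changes $\log X$ by at most $2\eta$. The exponential-moment form of McDiarmid's (1989) inequality gives $\gamma\le n(2\eta)^2/8=T/2$. Jensen's inequality gives ${\rm Cov}(X,\log X)\ge\gamma\,\mathbb EX$.

With $u=\log(\mathbb EX/a)$, the last term of (4) is

$$\mathbb EX\,(1-e^{-u})(u-\gamma)\ge-\frac{\gamma^2}{4}\mathbb EX\ge-\frac T8{\rm Cov}(X,\log X).$$

Taking $a=(dQ/d\pi)(w)$ and integrating gives $\Delta\ge(1-T/8)N$.

**Part (ii).** Put

$$B=8(1+\eta)+T^{1/3},\qquad \Gamma=\sum_i\mathbb E[(\delta_i\Phi)^2\mid S],\qquad \hat v=\sum_ih_i(w,Z_i)^2.$$

Lemma 3(b), with $\lambda=1/B$ and $F=\lambda H$, gives

$$\langle H\rangle\le B(K+r)+\langle v\rangle/B,\qquad \mathbb E(K+r)\le13\Delta.\tag{7}$$

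We have $\sum_i\mathbb E[(\delta_iH)^2\mid S]=v+\hat v$. Lemma 4(a) therefore gives

$$\mathbb E\langle v\rangle\le4(1+\eta)N+2\mathbb E\Gamma.\tag{8}$$

To bound $\mathbb E\Gamma$, take $\psi=\min(\Phi,B)$. Then

$$(\delta_i\Phi)^2\le\delta_i\psi\,\delta_i\Phi+4\eta^2\big(\mathbf 1\{\Phi(S)>B\}+\mathbf 1\{\Phi(S^i)>B\}\big).$$

Apply Lemma 4(b), Markov's inequality and (7). Use $\psi\le B$ on the first term of (7) and $\psi\le\Phi$ on the second. This gives

$$\mathbb E\Gamma\le2\mathbb E[\psi\langle H\rangle]+8T\Delta/B\le(26B^2+10T/B)\Delta\le36B^2\Delta.$$

Now (7) and (8) yield $N\le85B\Delta+N/2$. Consequently,

$$N\le170B\Delta,\qquad\mathbb E\Gamma\le36B^2\Delta,\qquad\mathbb E\langle v\rangle\le157B^2\Delta.\tag{9}$$

This proves the upper bound in (ii) when $n\ge\log(2+\alpha)$. Otherwise, use $\kappa_n(\alpha)\le\kappa(\alpha)\lesssim1+\alpha/\log(2+\alpha)$.

### C.3 Upper bound in (iii)

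In this regime $B\sim T^{1/3}$ and $\epsilon:=(1+\eta)/B\to0$. All error terms below are uniform over the learning problem, $P$ and $Q$.

**Step 1: a sharp form of (8).** We claim that, uniformly over functions $0\le\chi(S)\le1$,

$$2\mathbb E[\chi\langle v\rangle]\le\mathbb E[\chi\Gamma]+o(B^2)\Delta.\tag{10}$$

Minkowski's inequality, Lemma 4(a) and (9) give

$$\mathbb E[\chi\langle v+\hat v\rangle]\le\Big(\sqrt{\mathbb E[\chi\Gamma]}+\sqrt{2(1+\eta)N}\Big)^2\le\mathbb E[\chi\Gamma]+O(\sqrt\epsilon)B^2\Delta.$$

Next, $F=\lambda\lambda_0(v-\hat v)$ satisfies the hypotheses of Lemma 3(b) with $\lambda=1/B$. With $x=\lambda_0\sqrt v$,

$$\mathbb E|F|\le(\lambda/\lambda_0)\min(2x^2,x)\le3(\lambda/\lambda_0)\,\omega(x).$$

So $\mathbb E_Q\mathbb E|F|\le96\lambda\Delta$ by Lemma 3(a). Lemma 3(b) and (9) now give $\mathbb E[\chi\langle F\rangle]\le O(\Delta)$. Equivalently,

$$\mathbb E[\chi\langle v-\hat v\rangle]\le O(\epsilon)B^2\Delta.$$

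Adding the bounds for $v+\hat v$ and $v-\hat v$ proves (10).

**Step 2: a test function.** Fix $k>k_*$. We construct a bounded nondecreasing function $y$ on $[0,\infty)$, with bounded Lipschitz derivative, such that

$$y(0)=1,\qquad \frac{y(\phi)^2}{2k}-y'(\phi)\le k\phi.\tag{11}$$

For $t\ge0$, let $u(\phi)={\rm Ai}(2^{-1/3}\phi)+t\,{\rm Bi}(2^{-1/3}\phi)$, where ${\rm Bi}$ is the second Airy function. Then $u>0$ and $u''=\phi u/2$. So $y_0=-2ku'/u$ solves $y_0'=y_0^2/(2k)-k\phi$.

At $t=0$ we have $y_0(0)=k/k_*>1$, while $y_0(0)<0$ for large $t$. Choose $t>0$ with $y_0(0)=1$. Then $y_0'(0)>0$, and $y_0$ is eventually negative because the ${\rm Bi}$ term dominates. Hence $y_0'$ has a first zero $\phi_*$. The function $y(\phi)=y_0(\min(\phi,\phi_*))$ has the required properties.

**Step 3: conclusion.** Put $Y=y(\Phi/B)$ and $Y'=y'(\Phi/B)$. Taylor's theorem gives

$$\delta_iY\,\delta_i\Phi\ge\big(Y'/B-O(\eta/B^2)\big)(\delta_i\Phi)^2.$$

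Apply Lemma 4(b) with $\psi=Y-1$, and then (9) and (10) with $\chi$ proportional to $Y'$. We obtain

$$\mathbb E[Y'\langle v\rangle]/B\le\mathbb E[(Y-1)\langle H\rangle]+o(B)\Delta,$$

that is,

$$N\le\mathbb E[Y\langle H\rangle]-\mathbb E[Y'\langle v\rangle]/B+o(B)\Delta.\tag{12}$$

Fix $\theta\in(0,1)$. Round $Y/(kB)$ up to the nearest number $\lambda(S)$ of the form $(1+\theta)^m/(kB)$, with $m\ge0$ an integer. The number of possible values depends only on $k$ and $\theta$. Each value is $O(1/B)$, hence eventually at most $\lambda_0$.

Apply Lemma 3(b) to $F=\lambda H$ for each of these values, and let $r$ be the sum of the remainders. Then $\mathbb Er=o(1)\Delta$, and using the value $\lambda(S)$ gives

$$Y\langle H\rangle\le kB(K+r)+(1+\theta+o(1))\frac{Y^2\langle v\rangle}{2kB}.$$

By (11) and $v\le B^3$, we have $\big(Y^2/(2k)-Y'\big)\langle v\rangle\le kB^2\Phi$. Substituting in (12) and using (9) gives

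$$N\le kB(\mathbb EK+\mathbb E\Phi)+(O(\theta)+o(1))B\Delta,$$

where the constant in $O(\theta)$ depends only on $k$. Pass to the limit, and then let $\theta\downarrow0$ and $k\downarrow k_*$.

### C.4 Lower bounds

We use the two-hypothesis model and Lemma 1(b).

**Part (i).** Let $\tau=\min(T,1)$, and let $Z_i=\pm\sqrt{\tau/T}$ with equal probabilities. For $X$ as in (6), we have $\mathbb E\log X=0$ and

$$\gamma:=\log\mathbb EX=n\log\cosh\sqrt{\tau/n}\in[\tau/3,\tau/2],\qquad {\rm Cov}(X,\log X)\le\tau e^\gamma.$$

Choose $X(s_0)=e^{\gamma/2}$, which is possible since $\gamma\le\alpha$. The last term of (4) is then at most $-e^\gamma\gamma^2/8$. By (6), $\lim_{b\to\infty}\Delta/N\le1-\tau/72$, which proves (i).

**A general lower bound.** Now let the $Z_i$ be uniform signs, $A=\sum_iZ_i$ and $0<b\le\alpha$. With $\xi=\eta A-b$, put

$$\mu=\mathbb E\sigma(\xi),\qquad M=\log(1/\mu),\qquad\Lambda=\mathbb E[\sigma(\xi)\xi]/\mu,\qquad m=M+\log(1+b).$$

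Since $\xi\ge\log\sigma(\xi)$, Jensen's inequality gives $\Lambda\ge-M$. If $m\le b$, there is a constant sample $s_0$ with $\xi(s_0)=-m$. By (1) and (5),

$$N=\mu(\Lambda+b),\qquad\Delta=\mu(\Lambda+m)+\sigma(-m)(b-m)\le\mu(\Lambda+m+1).$$

Therefore

$$\kappa_n(\alpha)\ge\frac{b-M}{\Lambda+M+\log(1+b)+1}.\tag{13}$$

If $m>b$, the right side is below one, so (13) still holds.

**The overshoot $\Lambda$.** For $t\ge0$, let $k$ be the least integer with the parity of $n$ such that $\eta k\ge b+t$. For $k\le a\le n$ of that parity,

$$\frac{\Pr(A=a+2)}{\Pr(A=a)}=\frac{n-a}{n+a+2}\le\frac{n-k}{n+k}.$$

Summing a geometric series gives $\mathbb E(A-k)_+\le(n/k)\Pr(A\ge k)$; this is trivial if $k>n$. Also $\xi\le t+2\eta+\eta(A-k)_+$ and $\mu\ge\sigma(t)\Pr(A\ge k)$. Hence

$$\Lambda\le t+2\eta+\frac{T}{b\,\sigma(t)}.\tag{14}$$

**The surprise $M$.** With $x=b/\sqrt T$, we have $M\le\log2-\log\Pr(A\ge x\sqrt n)$.

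Suppose $2\le x\le\sqrt n/2$, and bias each sign to have mean $2x/\sqrt n$. The biased law has relative entropy at most $4x^2$ from the uniform law. By Chebyshev's inequality, it gives the event probability at least $1/2$. Data processing yields $-\frac12\log\Pr(A\ge x\sqrt n)-\log2\le4x^2$. Thus

$$M\le9x^2.\tag{15}$$

**Part (ii).** First take $b=\alpha$. Then $\Lambda\le0$ and $M\le(n+1)\log2$. Together with $\kappa_n\ge1$, inequality (13) gives

$$\kappa_n(\alpha)\gtrsim1+\frac{\alpha}{n+\log(2+\alpha)}.\tag{16}$$

It remains to show $\kappa_n\gtrsim T^{1/3}$.

- If $T^{1/3}<4$, this follows from $\kappa_n\ge1$.
- If $4\le T^{1/3}\le n/4$, take $b=T^{2/3}\le\alpha$ and $t=0$. Here $\eta\le T^{1/3}/2$, so (14) and (15) give $\Lambda\le3T^{1/3}$ and $M\le9T^{1/3}$. Use (13) and $\kappa_n\ge1$.
- If $T^{1/3}>n/4$, then $T^{1/3}\le\min(2\alpha/n,\alpha^{2/3})$. This is at most a constant times the right side of (16).

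**Part (iii).** Take $b=4^{1/3}T^{2/3}$, which is eventually at most $\alpha$, and $t=\log T$. Then $x\to\infty$ and $x=o(\sqrt n)$. In this range the moderate deviation principle gives $-\log\Pr(A\ge x\sqrt n)\sim x^2/2$ (Dembo and Zeitouni, 1998, Theorem 3.7.1). Together with (14), this gives

$$M\le(2\cdot4^{-1/3}+o(1))T^{1/3},\qquad\Lambda\le(4^{-1/3}+o(1))T^{1/3}.$$

Substituting in (13) gives $\kappa_n(\alpha)\ge(16^{1/3}/3-o(1))\,T^{1/3}$. ∎
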